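# On the Exact Condition for Local Quadratic Convergence of a Primal-Dual Augmented Lagrangian Method with Several Multipliers

Claude

*Autonomous unpublished manuscript*

We extend the Primal-Dual Augmented Lagrangian (PDAL) method for equality constrained problems with locally Lipschitz Hessians so that it carries several Fritz John multipliers. Their primal-dual linear systems share one primal direction and are solved together by least squares. Near a primal-dual solution, the method takes steps of the order of the error and reduces the error quadratically if and only if the reduced Hessians of its multipliers have no common nonzero null vector. This can hold when every single multiplier is critical. If the set of all multipliers has this property, a primal starting point close to the solution and one sufficiently large parameter are enough. If the property fails at a local minimizer, we construct a family of problems of the same second-order type with the following feature: any given method using local information converges at best linearly, in the number of evaluations, on almost all of them.

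**Keywords:** Augmented Lagrangian; Primal-dual system; Critical multiplier; Quadratic rate of convergence; Lower bound

**Mathematics Subject Classifications:** 90C30; 90C55; 65K05

## 1 Introduction

The multipliers method of Hestenes [9] and Powell [15] alternates a minimization of the Augmented Lagrangian with an update of the Lagrange multipliers. Linearizing both operations gives a primal-dual linear system [1]. The PDAL method of Polyak [14] solves this system once per step and takes the penalty parameter to be the reciprocal of the current residual. Theorem 4.4 of [14] gives local quadratic convergence under Lipschitz Hessians, linearly independent constraint gradients and the second-order sufficient condition.

The same iteration is known as stabilized sequential quadratic programming, and in that form it has been analysed under weaker assumptions. Following Wright [18] and Hager [6], Fernández and Solodov [3] showed that the second-order sufficient condition alone is enough. For equality constraints, Izmailov and Solodov [12] required only a start near a *noncritical* multiplier, that is, one whose reduced Hessian is nonsingular. To our knowledge this is the weakest assumption available for this iteration. It is also the equality constrained assumption in the recent work of Hang and Sarabi [7] and of Wu, Wang and Hu [19]. The latter authors obtain a Q-quadratic primal rate by correcting the multipliers.

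Critical multipliers can attract Newton-type iterations and reduce the rate to linear [10]. Fischer, Izmailov and Scheck [5] therefore steer the dual iterates away from a critical multiplier. The method of [11] identifies the rank of the Jacobian and works under the second-order sufficient condition. A noncritical multiplier need not exist, however, even at the unique minimizer of a polynomial problem.

In this paper we determine how much second-order regularity quadratic convergence requires. The key observation is that multipliers which are critical one by one can be *jointly noncritical*: their reduced Hessians may have no common nonzero null vector. We write the PDAL system for each of $m$ multipliers, give these systems a common primal direction, and retain the penalty rule of [14]. For $q$ equality constraints and locally Lipschitz Hessians we prove three results.

1. Joint noncriticality is necessary and sufficient for the local step bound and quadratic error estimate of this method (Theorem 4.3). For $m=1$ the method is the original one. Sufficiency then recovers the quadratic convergence results of [12, 14], and necessity is their converse.
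2. If the set of all Fritz John multipliers is jointly noncritical, no dual estimate is needed. For every sufficiently large value of one initial parameter, the method with $m=q+1$ converges quadratically from every sufficiently close primal point (Theorem 4.4). A multiplier correction makes the primal sequence itself Q-quadratic (Corollary 4.5).
3. If that condition fails at a local minimizer, no method using local information and a bounded number of evaluations per step can guarantee superlinear convergence for all problems of the same second-order type. Memory, higher derivatives and randomization do not help (Theorem 5.2).

The convergence results need no constraint qualification, Lagrange multiplier, noncritical Fritz John multiplier or quadratic growth. The price is $m$ Lagrangian Hessians and one structured linear least squares problem per step.

Several ideas come from earlier work. Adjoining null vectors of a singular Jacobian as unknowns is the principle of deflation and of defining systems [2, 8, 13]. Our construction uses it for the Lagrange system, with no rank computation. Lemmas 4.1 and 4.2 extend the one-multiplier estimates of [12], and the passage to convergence of the sequence follows [4, 20]. The lower bound rests on the difficulty of locating a flat zero in one variable, known from Sikorski and Trojan [17].

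Section 2 introduces the basic assumption. Section 3 describes the primal-dual system and the starting multipliers. Section 4 contains the method and its analysis, and Section 5 the lower bound. Section 6 discusses limitations.

## 2 Problem statement and the basic assumption

Let $f$ and $c=(c_1,\dots,c_q)$ be twice continuously differentiable on an open subset of $\mathbb R^n$. We consider the problem

$$\text{(P)}\qquad \min\{f(x)\mid c(x)=0\}.$$

Norms are Euclidean unless marked otherwise, and $B_\delta(\cdot)$ is a closed ball. We fix a feasible point $x^*$; its minimality is needed only in Section 5. Throughout the paper we assume that

$$\nabla^2f,\ \nabla^2c_1,\dots,\nabla^2c_q\ \text{ are Lipschitz continuous near }x^*. \tag{1}$$

Let $J(x)$ be the $q\times n$ Jacobian of $c$, and put $J_*=J(x^*)$ and $T=\ker J_*$. Let $P$ be the orthogonal projector of $\mathbb R^q$ onto $\ker J_*^\top$, so that $PJ_*=0$. We use the Lagrangian with a weight $\omega$ on the objective,

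$$L(x,\omega,\lambda)=\omega f(x)-(\lambda,c(x)),$$

and the sets

$$\Lambda(\omega)=\{\lambda: J_*^\top\lambda=\omega\nabla f(x^*)\},\qquad \mathcal F=\{(\omega,\lambda):\lambda\in\Lambda(\omega)\}.$$

The elements of the linear space $\mathcal F$ are called Fritz John multipliers; we allow the zero vector and either sign of $\omega$. The set $\Lambda(1)$ of Lagrange multipliers may be empty.

For $\mu=(\omega,\lambda)\in\mathcal F$ let $H(\mu)=\nabla^2_{xx}L(x^*,\omega,\lambda)$. The *reduced Hessian* is the restriction of this bilinear form to $T$. Its null space is

$$K(\mu)=\{\xi\in T: H(\mu)\xi\in\operatorname{im}J_*^\top\}.$$

The multiplier $\mu$ is *critical* if $K(\mu)\ne\{0\}$.

**Definition 2.1** Multipliers $\mu^1,\dots,\mu^m\in\mathcal F$ are *jointly noncritical* if $K(\mu^1)\cap\dots\cap K(\mu^m)=\{0\}$.

The basic assumption is

$$K_*:=\bigcap_{\mu\in\mathcal F}K(\mu)=\{0\}. \tag{2}$$

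Since $H$ is linear, $K_*$ equals the intersection of the spaces $K(\mu)$ over any spanning subset of $\mathcal F$.

Condition (2) holds if some multiplier is noncritical, and hence under the assumptions of [12] or [14]. It also holds if for each nonzero $\xi\in T$ there is $\mu\in\mathcal F$ with $(H(\mu)\xi,\xi)>0$. At a stationary point with linearly independent constraint gradients, $\mathcal F$ is a line and (2) is just noncriticality. For degenerate constraints it is strictly weaker.

**Example 2.2** Let $q\ge2$ and $x=(t,z)\in\mathbb R\times\mathbb R^q$. Consider

$$\min\Big\{t^2+\sum_{i=1}^q z_i^4\ \Big|\ tz_i=0,\ i=1,\dots,q\Big\}.$$

The unique minimizer is $x^*=0$, and quadratic growth fails on the feasible subspace $t=0$. Here $T$ and $\mathcal F$ are both $\mathbb R^{q+1}$, and

$$H(\omega,\lambda)=\begin{pmatrix}2\omega&-\lambda^\top\\-\lambda&0\end{pmatrix}.$$

The space $K(\omega,\lambda)$ contains all $(0,\zeta)$ with $\zeta\perp\lambda$, so every Fritz John multiplier is critical. Multipliers $(\omega_j,\lambda^j)$ are jointly noncritical exactly when the $\lambda^j$ span $\mathbb R^q$. Thus (2) holds, but a jointly noncritical family must have at least $q$ members.

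Now introduce a further variable $v$, add $v$ to the objective, and impose $v^2=0$. Condition (2) still holds and every multiplier is still critical, but $\Lambda(1)$ is empty.

## 3 Augmented Lagrangian with several multipliers

For $k>0$ the Augmented Lagrangian is

$$\mathcal L(x,\omega,\lambda,k)=L(x,\omega,\lambda)+\frac k2\|c(x)\|^2.$$

Fix weights $\omega_1,\dots,\omega_m$, and let $y=(x,\lambda^1,\dots,\lambda^m)$. For each $j=1,\dots,m$ we write the primal-dual system of [1, 14]:

$$\begin{pmatrix}\nabla^2_{xx}L(x,\omega_j,\lambda^j)&-J(x)^\top\\ J(x)&k^{-1}I\end{pmatrix}\begin{pmatrix}\Delta x\\ \Delta\lambda^j\end{pmatrix}=-\begin{pmatrix}\nabla_xL(x,\omega_j,\lambda^j)\\ c(x)\end{pmatrix}. \tag{3}$$

The vector $\Delta x$ is common to all $m$ systems. Put

$$\Phi(y)=\big(\nabla_xL(x,\omega_j,\lambda^j),\,c(x)\big)_{j=1}^m,\qquad D(\xi,\eta^1,\dots,\eta^m)=(0,\eta^j)_{j=1}^m.$$

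Then (3) reads $M_k(y)\Delta y=-\Phi(y)$, where

$$M_k(y)=\Phi'(y)+k^{-1}D,\qquad \|D\|\le1. \tag{4}$$

This system is overdetermined for $m>1$, so we define the primal-dual direction by

$$\Delta y=\arg\min_w\|M_k(y)w+\Phi(y)\|. \tag{5}$$

The dual unknowns can be eliminated from (5). Write $J=J(x)$. The orthogonal complement of $\{(-J^\top\eta,k^{-1}\eta):\eta\in\mathbb R^q\}$ is $\{(u,kJu):u\in\mathbb R^n\}$. Hence $\Delta x$ minimizes over $\xi$ the function

$$\sum_{j=1}^m\Big\|(I+k^2J^\top J)^{-1/2}\Big[\nabla_x\mathcal L(x,\omega_j,\lambda^j,k)+\big(\nabla^2_{xx}L(x,\omega_j,\lambda^j)+kJ^\top J\big)\xi\Big]\Big\|^2 .$$

Afterwards all $\Delta\lambda^j$ are found from linear systems with the same matrix $JJ^\top+k^{-2}I$. Only matrices of order $n$ or $q$ need to be factorized.

We obtain starting multipliers from the proximal map

$$\pi(x,\omega,e,\kappa)=\arg\min_\lambda\big\{\kappa\|\nabla_xL(x,\omega,\lambda)\|^2+\|\lambda-e\|^2\big\}
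=(I+\kappa JJ^\top)^{-1}\big(e+\kappa\omega J\nabla f(x)\big). \tag{6}$$

Given $x$ and $\kappa>0$, let $m=q+1$ and $\lambda^\circ=\pi(x,1,0,\kappa)$. With $e_1,\dots,e_q$ the coordinate vectors of $\mathbb R^q$, set

$$(\omega_j,\lambda^j)=(0,\pi(x,0,e_j,\kappa))\quad(j\le q),\qquad
(\omega_m,\lambda^m)=\begin{cases}(1,\lambda^\circ)&\text{if }\kappa\|\nabla_xL(x,1,\lambda^\circ)\|^2\le1,\\ (0,0)&\text{otherwise.}\end{cases} \tag{7}$$

These pairs approximate the following *canonical multipliers*. For $j\le q$ take $(0,Pe_j)$. For $j=m$ take $(1,\lambda^{\min})$, where $\lambda^{\min}$ is the shortest vector in $\Lambda(1)$, or take $(0,0)$ if $\Lambda(1)$ is empty. The canonical multipliers span $\mathcal F$.

**Lemma 3.1** *Let $y^*$ consist of $x^*$ and the $\lambda$-parts of the canonical multipliers. For every $\delta>0$ there are $\kappa_0,\alpha>0$ with the following property. If*

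$$\kappa\ge\kappa_0,\qquad \kappa\|x-x^*\|^2\le\alpha, \tag{8}$$

*then (7) gives the canonical weights and a vector $y\in B_\delta(y^*)$.*

**Proof.** Take any sequences with $\kappa_s\to\infty$ and $\kappa_s\|x_s-x^*\|^2\to0$. It suffices to show that the weights are eventually canonical and that the resulting vectors tend to $y^*$.

Suppose $\Lambda(\omega)\neq\emptyset$. Let $\bar\lambda$ be the projection of $e$ onto $\Lambda(\omega)$, and let $\lambda_s=\pi(x_s,\omega,e,\kappa_s)$. Since $\|\nabla_xL(x_s,\omega,\bar\lambda)\|=O(\|x_s-x^*\|)$, comparison with $\bar\lambda$ in (6) gives

$$\kappa_s\|\nabla_xL(x_s,\omega,\lambda_s)\|^2+\|\lambda_s-e\|^2\le\|\bar\lambda-e\|^2+o(1).$$

Thus $\{\lambda_s\}$ is bounded. Its limit points belong to $\Lambda(\omega)$ and are no farther from $e$ than $\bar\lambda$ is. Therefore $\lambda_s\to\bar\lambda$, and the first term on the left tends to zero. This settles the indices $j\le q$, and also $j=m$ when $\Lambda(1)\ne\emptyset$.

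If $\Lambda(1)=\emptyset$, there is $u\in T$ with $(\nabla f(x^*),u)=1$. Comparison with $\lambda=0$ in (6) gives $\|\lambda_s^\circ\|=O(\kappa_s^{1/2})$. Also $\|J(x_s)u\|=O(\|x_s-x^*\|)$. Hence

$$(\nabla_xL(x_s,1,\lambda_s^\circ),u)=(\nabla f(x_s),u)-(\lambda_s^\circ,J(x_s)u)\to1,$$

and the test in (7) fails for all large $s$. □

## 4 Primal-Dual Augmented Lagrangian method with several multipliers

In this section $m\ge1$ and the weights are arbitrary but fixed. Let $y^*=(x^*,\lambda^{1*},\dots,\lambda^{m*})$, where $\mu^j=(\omega_j,\lambda^{j*})\in\mathcal F$. The primal-dual solutions associated with $x^*$ form the affine space

$$Y^*=\{x^*\}\times\Lambda(\omega_1)\times\dots\times\Lambda(\omega_m)=y^*+V,\qquad V=\{0\}\times(\ker J_*^\top)^m .$$

Let $\Pi$ be the orthogonal projector onto $V^\perp$, and let $\bar y$ be the projection of $y$ onto $Y^*$. The error of $y$ is

$$d(y)=\|y-\bar y\|=\|\Pi(y-y^*)\|\ \ge\ \|x-x^*\|.$$

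As the merit function we take $\nu(y)=\|\Phi(y)\|_\infty$. A step of the method consists of the following operations.

1. If $\nu(y)=0$, stop. Otherwise set $k=\nu(y)^{-1}$.
2. Find $\Delta y$ from (5).
3. Replace $y$ by $\hat y=y+\Delta y$.

For $m=1$ and $\omega_1=1$ this is the PDAL method of [14].

By (1), $\Phi'$ is Lipschitz continuous near $y^*$; let $L_1$ be its Lipschitz constant. Since $\Phi$ vanishes on $Y^*$, the map $\Phi'(\bar y)$ vanishes on $V$. Note also that $\|\bar y-y^*\|\le\|y-y^*\|$. Below, $C$ denotes constants that may change from line to line and depend only on the problem, the weights and $y^*$.

**Lemma 4.1** *There is $l'>0$ such that $\nu(y)\le l'd(y)$ near $y^*$. A bound*

$$l\,d(y)\le\nu(y),\qquad l>0, \tag{9}$$

*holds near $y^*$ if and only if $\mu^1,\dots,\mu^m$ are jointly noncritical.*

**Proof.** The first assertion follows from $\Phi(\bar y)=0$.

A vector $w=(\xi,\eta^1,\dots,\eta^m)$ lies in $\ker\Phi'(y^*)$ exactly when $\xi\in T$ and $H(\mu^j)\xi=J_*^\top\eta^j$ for all $j$. Joint noncriticality is therefore equivalent to $\ker\Phi'(y^*)=V$.

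In that case $\|\Phi'(y^*)w\|\ge2\gamma\|\Pi w\|$ for some $\gamma>0$. Choose a small $\delta$ with $L_1\delta\le\gamma$, and let $y\in B_\delta(y^*)$. For every $w$ we have

$$\|\Phi'(\bar y)w\|=\|\Phi'(\bar y)\Pi w\|\ge\gamma\|\Pi w\|. \tag{10}$$

Taylor's formula at $\bar y$ now gives

$$\|\Phi(y)\|\ge\gamma d(y)-\tfrac12L_1d(y)^2\ge\tfrac12\gamma d(y).$$

This implies (9) by the equivalence of norms.

Conversely, let (9) hold and $w\in\ker\Phi'(y^*)$. Then $l\,t\|\Pi w\|\le\nu(y^*+tw)=o(t)$ as $t\downarrow0$, so $w\in V$. □

The least singular value of $M_k(y)$ can tend to zero, so the comparison with Newton's method used in [14] is not available. The next lemma takes its place.

**Lemma 4.2** *Let $\mu^1,\dots,\mu^m$ be jointly noncritical. There are $\delta,C>0$ such that for $y\in B_\delta(y^*)\setminus Y^*$, $k=\nu(y)^{-1}$ and every $w$,*

$$\text{a) }\ \|w\|\le Ck\|M_k(y)w\|,\qquad \text{b) }\ \|\Pi w\|\le C\|M_k(y)w\|. \tag{11}$$

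**Proof.** Write $w=(\xi,\eta^1,\dots,\eta^m)$, $\sigma=\nu(y)$ and $R=\|M_k(y)w\|$. By (4) and (9),

$$\|M_k(y)-\Phi'(\bar y)\|\le L_1d(y)+\sigma\le C\sigma.$$

Hence (10) gives

$$\|\Pi w\|\le C(R+\sigma\|w\|). \tag{12}$$

Each vector $J(x)\xi+\sigma\eta^j$ is a block of $M_k(y)w$. Applying $P$ and using $PJ_*=0$, we obtain

$$\sigma\|P\eta^j\|\le R+\|(J(x)-J_*)\xi\|\le R+C\sigma\|\Pi w\|.$$

Here we used $\|x-x^*\|\le\sigma/l$ and $\|\xi\|\le\|\Pi w\|$. Since $w-\Pi w=(0,P\eta^1,\dots,P\eta^m)$, it follows with (12) that

$$\|w\|\le C\big(R/\sigma+\|\Pi w\|\big)\le C\big(R/\sigma+R+\sigma\|w\|\big).$$

For small $\delta$ we have $\sigma\le1$ and $C\sigma\le1/2$, which proves (11a). Substituting (11a) into (12) proves (11b). □

We can now state the main result.

**Theorem 4.3** *Let $x^*$ be feasible and let (1) hold. The following statements are equivalent.*

(i) *The multipliers $\mu^1,\dots,\mu^m$ are jointly noncritical.*

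(ii) *There are $\delta,\rho>0$ such that, for every $y\in B_\delta(y^*)\setminus Y^*$, we have $\nu(y)>0$, the matrix $M_k(y)$ with $k=\nu(y)^{-1}$ has full column rank, and*

$$\|\hat y-y\|\le\rho\,d(y),\qquad d(\hat y)\le\rho\,d(y)^2. \tag{13}$$

*If they hold, there is $\delta_0>0$ such that from every $y^0\in B_{\delta_0}(y^*)$ the method either stops at a point of $Y^*$ or generates a sequence converging to some $y^\infty\in Y^*$, with*

$$\|y^{s+1}-y^\infty\|\le2\rho^2\|y^s-y^\infty\|^2,\qquad \|x^s-x^*\|\le\rho^{-1}2^{-2^s},\qquad s\ge0. \tag{14}$$

**Proof.** *(i) implies (ii).* Lemmas 4.1 and 4.2 give $\nu(y)>0$ and the rank assertion. Let $d=d(y)$ and $\bar w=\bar y-y$. Since $\Phi(\bar y)=0$,

$$\|M_k(y)\bar w+\Phi(y)\|\le\tfrac12L_1d^2+\nu(y)d\le Cd^2 .$$

By (5), the same bound holds with $\Delta y$ in place of $\bar w$. As $\Delta y-\bar w=\hat y-\bar y$, subtraction gives

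$$\|M_k(y)(\hat y-\bar y)\|\le Cd^2.$$

From (11a) and $k\le(ld)^{-1}$ we get $\|\hat y-\bar y\|\le Cd$, and so $\|\hat y-y\|\le Cd$. From (11b) we get $d(\hat y)=\|\Pi(\hat y-\bar y)\|\le Cd^2$.

*(ii) implies (i).* By Lemma 4.1 it suffices to prove (9). We do this by following the primal-dual direction backwards.

We may assume that $\delta$ is so small that $\Phi'$ is defined and continuous on $B_\delta(y^*)$. The direction (5), denoted here by $\Delta(y)$, is then continuous on $B_\delta(y^*)\setminus Y^*$. Put

$$\delta_1=\min\Big\{\frac1{2\rho},\frac{\delta}{2(1+2\rho)}\Big\},\qquad O=\{y:\|y-y^*\|<\delta,\ 0<d(y)<\delta_1\}.$$

Take $y_0\notin Y^*$ with $\|y_0-y^*\|<\delta_1$. By Peano's theorem, the problem $\dot y=-\Delta(y)$, $y(0)=y_0$, has a solution in $O$. Extend it to a maximal interval $[0,\tau)$. Along this solution

$$\frac{\mathrm d}{\mathrm dt}\Pi(y-y^*)=\Pi(y-y^*)-\Pi(y+\Delta(y)-y^*).$$

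Therefore (13) gives, for $d=d(y(t))$,

$$\dot d\ge d(1-\rho d)\ge d/2,\qquad \|\dot y\|\le\rho d\le2\rho\dot d. \tag{15}$$

It follows that $\tau$ is finite and that the trajectory has length at most $2\rho\delta_1$. So it has an endpoint $y_1\in B_{\delta/2}(y^*)$ with $d(y_1)>0$. Maximality forces $d(y_1)=\delta_1$.

The vector $-M_k(y)\Delta(y)$ is an orthogonal projection of $\Phi(y)$, so its norm is at most $\|\Phi(y)\|$. Using (4), (13) and $\nu\le\|\Phi\|$, we obtain

$$\|\Phi'(y)\Delta(y)\|\le\|\Phi(y)\|+\nu(y)\|\Delta(y)\|\le(1+\rho d)\|\Phi(y)\|.$$

Together with (15) this yields

$$\frac{\mathrm d}{\mathrm dt}\ln\frac{\|\Phi(y)\|}{d}\le(1+\rho d)-(1-\rho d)=2\rho d\le4\rho\dot d .$$

Integration gives

$$\frac{\|\Phi(y_0)\|}{d(y_0)}\ge\frac{e^{-4\rho\delta_1}}{\delta_1}\,\min\{\|\Phi(y)\|: y\in B_\delta(y^*),\ d(y)=\delta_1\}.$$

The minimum is positive by (ii) and compactness, and it does not depend on $y_0$. This proves (9).

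*Convergence.* Choose $\delta_0$ with $\rho\delta_0\le1/2$ and $(1+2\rho)\delta_0\le\delta$, and write $d_s=d(y^s)$. By induction, (13) gives $d_{s+1}\le d_s/2$ and

$$\|y^{s+1}-y^*\|\le\delta_0+\rho\sum_{i\le s}d_i\le\delta.$$

So the method is well defined and can stop only in $Y^*$. If it does not stop, its steps are summable, and $y^s\to y^\infty\in Y^*$ with $\|y^s-y^\infty\|\le2\rho d_s$. Consequently

$$\|y^{s+1}-y^\infty\|\le2\rho^2d_s^2\le2\rho^2\|y^s-y^\infty\|^2.$$

Finally, $\rho d_{s+1}\le(\rho d_s)^2$ and $\rho d_0\le1/2$ give the second bound in (14). □

In Example 2.2, statement (ii) thus fails for the original PDAL method at every multiplier, and it fails for every family of fewer than $q$ multipliers. Under (2), on the other hand, $q+1$ multipliers always suffice and need not be known in advance.

**Theorem 4.4** *Let $x^*$ be feasible and let (1) hold.*

(i) *If (2) holds, there are $\kappa_0,\alpha,\rho>0$ such that, for every pair $(x^0,\kappa)$ satisfying (8), the method started from (7) either stops with $x=x^*$ or converges with the bounds (14).*

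(ii) *If (2) fails, statement (ii) of Theorem 4.3 fails for every $m$ and every choice of $\mu^1,\dots,\mu^m\in\mathcal F$.*

**Proof.** (i) The canonical multipliers span $\mathcal F$, so they are jointly noncritical. Take $\rho$ and $\delta_0$ from Theorem 4.3 for these multipliers, and apply Lemma 3.1 with $\delta=\delta_0$.

(ii) Every intersection of spaces $K(\mu^j)$ contains $K_*$. □

The map (6) also gives a Q-quadratic rate in $x$ alone. For one noncritical multiplier, this rate was obtained in [19] by a different and cheaper correction. For $\nu(y)>0$, let $y^+$ be obtained from $y$ by replacing each $\lambda^j$ with $\pi(x,\omega_j,\lambda^j,\nu(y)^{-1})$. Insert the following operation before each step. It needs no new evaluation of the problem data.

0. While $\nu(y)>0$ and $\nu(y^+)\le\nu(y)/2$, replace $y$ by $y^+$.

**Corollary 4.5** *Let (1) hold, let $\mu^1,\dots,\mu^m$ be jointly noncritical, and let $y^0$ be sufficiently close to $y^*$. The method with operation 0 can stop, or remain in operation 0 forever, only at $x=x^*$. Otherwise $x^s\to x^*$ and*

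$$\|x^{s+1}-x^*\|\le C\|x^s-x^*\|^2,\qquad s\ge0.$$

*Under (2) this applies to the start (7)–(8), with suitable $\kappa_0$ and $\alpha$.*

**Proof.** Let $y\in B_\delta(y^*)\setminus Y^*$ with $\delta$ small, and put $a=\|x-x^*\|$ and $\nu=\nu(y)$. The components $\bar\lambda^j$ of $\bar y$ satisfy $\|\nabla_xL(x,\omega_j,\bar\lambda^j)\|\le Ca$. Comparison with $\bar\lambda^j$ in (6) gives

$$\nu^{-1}\|\nabla_xL(x,\omega_j,\lambda^{j+})\|^2+\|\lambda^{j+}-\lambda^j\|^2\le C\nu^{-1}a^2+d(y)^2 .$$

Since $\|c(x)\|\le Ca$ and $a\le d(y)\le\nu/l$, we obtain

$$\nu(y^+)\le C(a+\nu^{3/2}),\qquad \|y^+-y\|\le C\nu^{1/2}. \tag{16}$$

By (13) and (16), each step and each accepted correction moves $y$ by at most $C\nu^{1/2}$. An accepted correction at least halves $\nu$. So does a step ending in $B_\delta(y^*)$, by (13) and Lemma 4.1, if $\delta$ is small. By induction the total movement is at most $C\nu(y^0)^{1/2}$, and all points stay in $B_\delta(y^*)$ when $y^0$ is close enough to $y^*$. Thus $\nu$ reaches zero or tends to zero, and (9) gives the assertions about stopping and convergence.

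A step is taken only when $\nu/2<\nu(y^+)$. For small $\delta$, (16) then implies $\nu\le Ca$. Hence $\|\hat x-x^*\|\le\rho\,d(y)^2\le Ca^2$. The last assertion follows from Lemma 3.1. □

**Remark 1** Some problem-dependent input besides $x^0$, such as $\kappa$, is unavoidable. Following Robinson [16], take $f(x)=x^2$ and $c(x)=x^6\sin(1/x)$, with $c(0)=0$. Conditions (1) and (2) hold at the origin and at every nonzero feasible point. The latter points are local minimizers and accumulate at the origin. A method whose only input is $x^0$ cannot converge locally to all of these points.

## 5 Necessity of the basic assumption for arbitrary methods

Theorem 4.4 concerns one method. We now show that no other method can guarantee a superlinear rate under a weaker second-order hypothesis. We first specify what such a hypothesis may depend on.

**Definition 5.1** Consider two problems with the same $n$ and $q$, and feasible points $x^*$ and $\tilde x$. They have the same *second-order type* at these points if there are linear isomorphisms $A:T\to\tilde T$ and $B:\mathcal F\to\tilde{\mathcal F}$ such that $B$ preserves the weight $\omega$ and

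$$(\nabla\tilde f(\tilde x),A\xi)=(\nabla f(x^*),\xi),\qquad (\tilde H(B\mu)A\xi,A\zeta)=(H(\mu)\xi,\zeta)$$

for all $\xi,\zeta\in T$ and $\mu\in\mathcal F$.

The rank of the Jacobian, the existence of Lagrange or noncritical multipliers, the second-order sufficient conditions, and condition (2) all depend only on the type.

A *local method* receives starting data $z$, which may include a point, multipliers, parameters and a random seed. It generates points $x^1,x^2,\dots$ in the domain of the problem. The point $x^{s+1}$ is determined by $z$ and by the germs of $f$ and $c$ at $x^1,\dots,x^s$. In particular, the method may use all existing derivatives at all earlier points. Every evaluation point and every iterate is counted in this sequence, and a method that stops repeats its last point.

We equip $\{0,1\}^{\mathbb N}$ with the distribution of independent fair bits.

**Theorem 5.2** *Let $x^*$ be a local minimizer of (P) at which (1) holds and (2) fails. There is a family of problems $(\mathrm P_\beta)$, $\beta\in\{0,1\}^{\mathbb N}$, on a common open domain, with the following properties.*

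(i) *Each $(\mathrm P_\beta)$ has Lipschitz Hessians and a unique global minimizer $x_\beta$. Its second-order type at $x_\beta$ is that of (P) at $x^*$.*

(ii) *For every local method and every $z$, for almost every $\beta$,*

$$\|x^s-x_\beta\|\ge125^{-s}\quad\text{for all sufficiently large }s. \tag{17}$$

(iii) *Suppose that $z$ ranges over a $\sigma$-finite measure space and that the points $x^s$ are measurable in $(z,\beta)$. Then for almost every $\beta$ the bound (17) holds for almost every $z$.*

**Proof.** *Step 1: reduction.* Let $r=\operatorname{rank}J_*$. Since $K_*\ne\{0\}$, we have $r<n$. After reordering, write $c=(c^{\rm I},c^{\rm II})$, where $c^{\rm I}$ consists of $r$ constraints with independent gradients at $x^*$.

The implicit function theorem gives a local parametrization $\psi$ of $\{c^{\rm I}=0\}$ with Lipschitz second derivatives. It satisfies $\psi(0)=x^*$, and $\psi'(0)$ is an isomorphism of $\mathbb R^{n-r}$ onto $T$. Put

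$$F(u)=f(\psi(u))-f(x^*)+\|u\|^4,\qquad G(u)=c^{\rm II}(\psi(u)).$$

Then $F(0)=0$, $G(0)=0$ and $G'(0)=0$. Near the origin,

$$G(u)=0,\ u\ne0\quad\Longrightarrow\quad F(u)>0. \tag{18}$$

The independent gradients of $c^{\rm I}$ span $T^\perp$. Hence $(\omega,\lambda^{\rm I},\lambda^{\rm II})\mapsto(\omega,\lambda^{\rm II})$ is an isomorphism of $\mathcal F$ onto $\{(\omega,\lambda^{\rm II}):\omega\nabla F(0)=0\}$. For $\mu\in\mathcal F$, differentiate $L(\psi(u),\omega,\lambda)$ twice and use $\nabla_xL(x^*,\omega,\lambda)=0$. This gives

$$\psi'(0)^\top H(\mu)\psi'(0)=\omega\nabla^2F(0)-\sum_i\lambda^{\rm II}_i\nabla^2G_i(0).$$

Therefore the problem

$$\min\{F(u)\mid v=0,\ G(u)=0\},\qquad (u,v)\in\mathbb R^{n-r}\times\mathbb R^r, \tag{19}$$

has at the origin the type of (P) at $x^*$.

Choose $\xi\ne0$ with $\psi'(0)\xi\in K_*$. Then $\nabla^2G_i(0)\xi=0$ for every $i$. We distinguish two cases.

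*Case A: $\nabla F(0)=0$.* Then also $\nabla^2F(0)\xi=0$. Choose linear coordinates $u=(t,w)$ in which $\xi=(1,0)$.

*Case B: $g=\nabla F(0)\ne0$.* All multipliers then have $\omega=0$. The local change of coordinates

$$u\mapsto u+\|g\|^{-2}\big(F(u)-(g,u)\big)g$$

has derivative $I$ at the origin and makes $F$ linear. It preserves the smoothness and (18). Since $G'(0)=0$, it also preserves the matrices $\nabla^2G_i(0)$, and hence the type. Now choose linear coordinates $u=(t,w)$ with $\xi=(1,0)$. If $(g,\xi)\ne0$, choose the hyperplane $t=0$ to be $\ker F$. In this way

$$F(t,w)=g_0t+(g_1,w),\qquad\text{with } g_0=0\ \text{ or }\ g_1=0. \tag{20}$$

In either case fix $\varepsilon>0$ such that (18) holds and the Hessians are Lipschitz for $|t|\le\varepsilon$, $\|w\|\le\varepsilon$.

*Step 2: a family of flat functions.* Let $I_0=[0,1]$. Divide $I_{j-1}$ into five equal closed intervals. Let $I_j$ be the second of them if $\beta_j=0$, and the fourth if $\beta_j=1$. Write $I_j=[a_j,b_j]$, and let $t_\beta$ be the common point of these intervals.

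Fix an infinitely differentiable function $\chi:\mathbb R\to[0,1]$ that is zero on $(-\infty,0]$, positive on $(0,\infty)$, and equal to one on $[1,\infty)$. Define

$$\theta_\beta(t)=\varepsilon\sum_{j\ge1}2^{-j^2}\left[\chi\Big(\frac{t-b_j}{b_{j-1}-b_j}\Big)-\chi\Big(\frac{a_j-t}{a_j-a_{j-1}}\Big)\right].$$

The denominators are at least $5^{-j}$, so the $i$th derivative of the $j$th term is $O(2^{-j^2}5^{ij})$. Thus $\theta_\beta$ is infinitely differentiable with bounded derivatives, and $|\theta_\beta|<\varepsilon$. It has three further properties.

- (a) The sign of $\theta_\beta(t)$ is the sign of $t-t_\beta$.
- (b) All derivatives of $\theta_\beta$ vanish at $t_\beta$, because each term vanishes near $t_\beta$.
- (c) On the open set $\mathbb R\setminus I_j$, the function $\theta_\beta$ depends only on $\beta_1,\dots,\beta_j$. Indeed, every bracket with index greater than $j$ equals $1$ to the right of $I_j$ and $-1$ to its left.

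*Step 3: proof of (i).* On the domain $\{(t,w,v):\|w\|<\varepsilon\}$ let

$$(\mathrm P_\beta)\qquad\min\{F_\beta(t,w)\mid v=0,\ G(\theta_\beta(t),w)=0\}.$$

Here $F_\beta(t,w)=F(\theta_\beta(t),w)$ in Case A, and $F_\beta$ is the linear function (20) in Case B. The Hessians are Lipschitz, and $x_\beta=(t_\beta,0,0)$ is feasible.

At any other feasible point, (a) and (18) give $F(\theta_\beta(t),w)>0$. In Case A this says that $F_\beta(t,w)>F_\beta(t_\beta,0)$. In Case B, (a) and (20) give $g_0(t-t_\beta)+(g_1,w)>0$, which is the same conclusion. So $x_\beta$ is the unique global minimizer.

By (b), composition with $\theta_\beta$ replaces by zero those first and second partial derivatives at the solution that involve $t$, and leaves the others unchanged. For $G$, and for $F$ in Case A, the derivatives involving $t$ were already zero by the choice of $\xi$. Hence all gradients and Hessians of $(\mathrm P_\beta)$ at $x_\beta$ equal those of (19) at the origin. This proves (i).

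*Step 4: proof of (ii) and (iii).* Fix the method and $z$, and let $t^s$ be the $t$-coordinate of $x^s$. Set $N_0=0$ and

$$N_s=\inf\{j\ge0: t^1,\dots,t^s\notin I_j\}.$$

Suppose that $N_s(\beta)=j$ and that $\beta'$ has the same first $j$ bits as $\beta$. By (c) and induction on the evaluations, the method generates the same points $x^1,\dots,x^{s+1}$ for both problems, and $N_s(\beta')=j$. Thus the event $N_s=j$, and the point $x^{s+1}$ on this event, are determined by $\beta_1,\dots,\beta_j$.

Condition on such bits. For $i\ge0$, the inequality $N_{s+1}>j+i$ requires $t^{s+1}\in I_{j+i}$. The $2^i$ possible intervals $I_{j+i}$ are disjoint and equally likely, so this has conditional probability at most $2^{-i}$. In particular, every $N_s$ is finite almost surely. The conditional expectation of $(4/3)^{N_{s+1}-N_s}$ is at most

$$1+\sum_{i\ge0}\big((4/3)^{i+1}-(4/3)^i\big)2^{-i}=2.$$

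Hence $\mathbb E\,(4/3)^{N_s}\le2^s$, and Markov's inequality gives

$$\Pr(N_s\ge3s)\le(27/32)^s.$$

By the Borel–Cantelli lemma, almost surely $t^s\notin I_{3s-1}$ for all large $s$. The point $t_\beta$ lies in $I_{3s}$, whose distance from the complement of $I_{3s-1}$ is at least $5^{-3s}$. This proves (17). Statement (iii) follows from (ii) by Fubini's theorem. □

When the starting data carry Lebesgue measure, (iii) gives a single problem on which no nonempty open set of starting data yields superlinear convergence. By contrast, the set (8) has nonempty interior, and the method of Theorem 4.4 evaluates the problem data at one point per step.

## 6 Concluding remarks

For equality constrained problems with Lipschitz Hessians, the second-order types of local minimizers fall into two classes. If $K_*=\{0\}$, the PDAL method with $q+1$ multipliers converges locally at a quadratic rate on every problem of that type. If $K_*\ne\{0\}$, no local method guarantees more than a linear rate over the type. The second statement concerns a class of problems. An individual problem with additional structure may still admit a faster method.

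The positive result also applies to inequality constraints when the active ones, regarded as equations, satisfy (1) and (2). Indeed, under (8) with large $\kappa_0$ and small $\alpha$, the test $|c_i(x^0)|\le\kappa^{-1/2}$ selects exactly the constraints active at $x^*$. We do not claim necessity in that setting.

The analysis is local and assumes exact arithmetic. A globally convergent version, an adaptive choice of the number of multipliers, and the numerical stability of (5) remain to be studied.
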